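\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,url}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{How many channels does a multiplex matched filter need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiplex matched filter scores a placement of an $m$-vertex template in an $n$-vertex background by summing over channels. It charges $1$ for a missing edge and a padding weight $w\in[0,1]$ for an extraneous one. We ask how many channels must be kept, after reweighting, to preserve the score of every placement within a factor $1\pm\epsilon$. For unweighted layers on common vertex sets,
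\[
\min\left\{n^2+\frac{mn}{\epsilon\sqrt w},\ m^2n^2\right\}
\]
channels suffice up to a factor $O(\log^3 n)$, however many there were originally. This order is necessary in the worst case when $\epsilon\le 1/25$, $m\le n/2$, and either $m\le n^{1/3}$ or $\epsilon\sqrt w\ge m^2/n^2$. For the squared loss of centered padding, and matchings that leave at most $r$ vertices of each graph unmatched, $O(n(r+1)/\epsilon^2)$ channels suffice. For $m=n$ and fixed $\epsilon$, this is optimal for every $r\le n$.
\end{abstract}
{\small\textbf{\textit{Keywords---}} Multiplex graphs, graph matching, matched filters, sparsification}

\section{Introduction and Background}

A multiplex network records several kinds of relation, or channels, among the same entities \cite{kivela}. The matched filter of Pantazis et al.\ \cite{pantazis}, which builds on \cite{sussman}, searches a multiplex background for a noisy copy of a template by optimizing a sum of graph matching objectives, one for each channel. Channels are easy to come by. Every time window or relation type supplies one, and in \cite[Section 3.1]{pantazis} more are made from edge attributes and side constraints. Each of them is paid for at every iteration of the search.

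That paper shows that additional channels can make a template matchable. It also proposes giving channel $i$ a weight $\lambda_i$, and leaves the choice of weights open. We ask how many of these weights can be zero if the filter is to give nearly the same score to every candidate match.

The answer depends on two features that distinguish a matched filter from ordinary graph matching: the padding, and the background vertices that go unused. For small templates we determine it, up to logarithmic factors, in all four parameters $m,n,w,\epsilon$ (Theorem \ref{thm:small}). The dependence on accuracy is $1/\epsilon$, rather than the $1/\epsilon^2$ familiar from sparsification, and it only becomes visible once $\epsilon\sqrt w$ falls below $m/n$. For graphs of equal order under centered padding, at fixed accuracy, each vertex that may be left unmatched costs order $n$ further channels (Theorem \ref{thm:large}).

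\vspace{2mm}
\noindent{\bf Notation:} We write $[n]=\{1,\dots,n\}$, $\one$ for an all-ones vector, and $\one_S$ for the indicator vector of $S$. The Euclidean norm is $\|\cdot\|$. For $\lambda\in\R^c$ and $S\subseteq[c]$, put $\lambda(S)=\sum_{i\in S}\lambda_i$. The constant $C$ and all implied constants are absolute.

\subsection{Reweighted multiplex graph matching}

\subsubsection{Padding and the cost of a placement}

Let ${\bf H}=(H_1,\dots,H_c)$ and ${\bf G}=(G_1,\dots,G_c)$ be tuples of simple graphs on $[m]$ and $[n]$, with $2\le m\le n$. A \emph{placement} is an injection $\pi:[m]\to[n]$. Its cost in channel $i$ is
\[
\cost_{w,i}(\pi)=\#\{e\in E(H_i):\pi e\notin E(G_i)\}+w\cdot\#\{e\notin E(H_i):\pi e\in E(G_i)\},
\]
where $e$ ranges over pairs of template vertices.

This is the objective of \cite{pantazis} with the generalized padding of its Section 3. There $\breve A_i$ equals $1$ on edges and $-w$ on non-edges of $H_i$, and $\breve B_i$ equals $\pm1$ on edges and non-edges of $G_i$. If $P$ is a permutation matrix extending $\pi$, then $\tr((\breve A_i\oplus{\bf 0})P\breve B_iP^T)$ falls short of its value at a perfect copy by exactly $4\cost_{w,i}(\pi)$. Centered padding is the case $w=1$, and $w=0$ is equivalent to naive padding.

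\subsubsection{Channel reductions}

\begin{defn}
Let $F_1,\dots,F_c$ be nonnegative functions on a common domain. An $\epsilon$-\emph{reduction} is a vector $\lambda\in[0,\infty)^c$ such that, everywhere on the domain,
\[
(1-\epsilon)\sum_iF_i\le\sum_i\lambda_iF_i\le(1+\epsilon)\sum_iF_i .
\]
Its \emph{size} is its number of nonzero entries. Let $\kappa(m,n,w,\epsilon)$ be the least $k$ such that, for all $c$, ${\bf H}$ and ${\bf G}$, the functions $\cost_{w,i}$ have an $\epsilon$-reduction of size at most $k$.
\end{defn}

A reduction with $\epsilon<1$ neither creates nor destroys placements of cost zero. It also preserves the order of two placements whose costs differ by more than a factor $(1+\epsilon)/(1-\epsilon)$, so a template that is matchable with this margin remains matchable.

\subsection{Earlier work}

De Domenico et al.\ \cite{dedomenico} reduce a multiplex by merging similar layers, using a criterion unrelated to matching. We know of no earlier study of channel selection with a guarantee for the matching objective. The best bounds available from the literature come from general sparsification theorems.

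For $w=1$ the cost is a positive semidefinite quadratic form in the vector of entries of a channel. The theorem of Batson, Spielman and Srivastava \cite{bss} then gives $O(n^2/\epsilon^2)$ channels, just as it gives dimension reduction for finite $\ell_1$ metrics in \cite{newman}. For $0<w<1$, sampling by leverage scores as in \cite{ss} gives $O(n^2\log n/(\epsilon^2w))$. Our theorems replace these by roughly $n^2+mn/(\epsilon\sqrt w)$ and, for $w=1$ with $r$ unused vertices, by $n(r+1)/\epsilon^2$. Instance-specific parameters that govern sparsification up to logarithmic factors are developed in \cite{basu,redundancy}.

Several of our ideas have precedents. Exact linear constraints turn $1/\epsilon^2$ into $1/\epsilon$ in graph sketching \cite{andoni,lwz}, and Lemma \ref{lem:select} is a close relative of the kernel coreset bound of \cite{phillips}. The rate $\sqrt\beta/\epsilon$ occurs for sketches that estimate one cut of a $\beta$-balanced digraph \cite{cen,cheng}. Like ours, the lower bound in \cite{cheng} uses products of Hadamard matrices. That problem is different, since its data are edges and its queries are cuts, whereas we select sets and query pairs of points.

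For Theorem \ref{thm:large} we combine a bilinear test in the manner of Freivalds \cite{freivalds} with the random avoidance of failed vertices used for spanners in \cite{dinitz}. We use partial coloring as in \cite{rothvoss,rr20}. Passing from one-sided to two-sided estimates is also the strategy of Reis and Rothvoss \cite{rr26}.

\section{Channel Reductions for Matched Filters}

\subsection{Small templates}
\label{sec:small}

Let $\cE$ and $\cF$ be the sets of vertex pairs of the template and of the background. The \emph{profile} $S_x\subseteq[c]$ of a pair $x$ is the set of channels in which it is an edge. Write $\Delta(x,y)=|S_x\triangle S_y|$, and define the \emph{pair cost}
\[
\cost_w^\lambda(e,f)=\lambda(S_e\setminus S_f)+w\,\lambda(S_f\setminus S_e).
\]
Since $\sum_i\lambda_i\cost_{w,i}(\pi)=\sum_{e\in\cE}\cost_w^\lambda(e,\pi e)$, it is enough to preserve all pair costs. By Carath\'eodory's theorem for cones, $|\cE||\cF|\le m^2n^2$ channels preserve them exactly. The following estimate, proved in Appendix \ref{app:pairs}, usually does much better.

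\begin{prop}
\label{prop:pairs}
Let $\cE$ and $\cF$ index arbitrary subsets $S_x$ of $[c]$, with $|\cE|=M\le N=|\cF|$. Let $\eta,w\in(0,1]$ and $L=\log(4M/(\eta w))$. There is a vector $\lambda\ge0$ with
\[
O\!\left(L^3\left(N+\frac{\sqrt{MN}}{\eta\sqrt w}\right)\right)
\]
nonzero entries such that $\lambda(S_x)=|S_x|$ for every $x$, and, for all $e\in\cE$ and $f\in\cF$,
\begin{equation}
\label{eq:pairs}
\big|\lambda(S_e\setminus S_f)-|S_e\setminus S_f|\big|\le\eta\big(|S_e\setminus S_f|+w\Delta(e,f)\big).
\end{equation}
\end{prop}

For any $w'\in[w,1]$ we have
\[
\cost^\lambda_{w'}(e,f)=(1+w')\lambda(S_e\setminus S_f)+w'\big(\lambda(S_f)-\lambda(S_e)\big).
\]
The last term is preserved exactly, and the right side of Eq.\ (\ref{eq:pairs}) is at most $2\eta\cost^{\one}_{w'}(e,f)$. So $\eta=\epsilon/4$ gives an $\epsilon$-reduction. This proves part i of the following theorem. Part ii is proved in Sections \ref{sec:quad} and \ref{sec:park}.

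\begin{theorem}
\label{thm:small}
Let $2\le m\le n$, $0\le w\le1$ and $0<\epsilon\le1/2$. Put
\[
\Lambda=\min\left\{n^2+\frac{mn}{\epsilon\sqrt w},\ m^2n^2\right\},
\]
with $\Lambda=m^2n^2$ when $w=0$, and write $\kappa=\kappa(m,n,w,\epsilon)$.
\begin{enumerate}[label=\roman*.]
\item We have $\kappa\le m^2n^2$. If $w>0$, then also
\[
\kappa\le C\left(n^2+\frac{mn}{\epsilon\sqrt w}\right)\log^3\frac{m}{\epsilon w},
\]
and one reduction of this size serves every padding weight in $[w,1]$. In all cases $\kappa\le C\Lambda\log^3n$.
\item If $m\le n/2$ and $\epsilon\le1/25$, then $\kappa\ge C^{-1}\min\{\Lambda,\ n^3/m\}$. In particular $\kappa\ge\Lambda/C$ if, in addition, $m\le n^{1/3}$ or $\epsilon\sqrt w\ge m^2/n^2$.
\end{enumerate}
\end{theorem}

For the last sentence of part i, note that the logarithm is $O(\log n)$ unless $\epsilon\sqrt w<1/(mn)$, in which case $\Lambda=m^2n^2$.

\subsubsection{Accuracy comes cheaply}

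For a small template there are three regimes, each determined up to logarithms. While $\epsilon\sqrt w\ge m/n$, the number of channels is $n^2$, and neither better accuracy nor lighter padding adds to it. Below that level it grows like $mn/(\epsilon\sqrt w)$. At $\epsilon\sqrt w=1/(mn)$ it reaches $m^2n^2$, which is also what naive padding requires at any accuracy $\epsilon\le1/25$.

The square root comes from Lemma \ref{lem:factor}. Suppose that two profiles differ in $D$ channels, of which $t$ are missing edges. With $k$ channels retained, the lemma leads to an error of about $\sqrt{tD}\cdot\sqrt{MN}/k$. The pair cost is comparable to $t+wD\ge2\sqrt{w\,tD}$, so the relative error is at most about $\sqrt{MN/w}/k$.

\begin{rem}
\emph{Pairs with equal profiles need only be listed once in Proposition \ref{prop:pairs}. If the background channels together use $N_0\ge m^2$ distinct edges, then $n$ can be replaced by $\sqrt{N_0}$ in the two explicit bounds of Theorem \ref{thm:small}.i, up to a constant factor.}
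\end{rem}

\subsection{Templates that nearly fill the background}
\label{sec:large}

Far fewer than $n^2$ channels suffice when the loss is squared and few vertices go unmatched. Here $A_i\in\R^{m\times m}$ and $B_i\in\R^{n\times n}$ may be arbitrary real matrices. This allows weighted and directed layers, as well as padded layers with different vertex sets. For $X\in\R^{m\times n}$, and for sets $S\subseteq[m]$ and $S'\subseteq[n]$ that each omit at most $r$ vertices, let
\begin{equation}
\label{eq:F}
F_i(X,S,S')=\sum_{u\in S,\ v\in S'}(A_iX-XB_i)_{uv}^2 .
\end{equation}
If $X$ is the matrix of a bijection $\pi:S\to S'$, this equals
\[
\sum_{u,u'\in S}\big(A_i(u,u')-B_i(\pi u,\pi u')\big)^2.
\]
Thus centered placements are covered with $r=n-m$, and larger $r$ also allows template vertices to be absent from the background. Since $X$ is arbitrary, doubly stochastic relaxations of Eq.\ (\ref{eq:F}) are covered too. We use the following principle, proved in Appendix \ref{app:sketch}.

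\begin{prop}
\label{prop:sketch}
Let $F_1,\dots,F_c$ be nonnegative functions on a set $\cX$, and let $\gamma\ge1$. Suppose that a finite probability space carries random vectors $a_i\in\R^d$, $i\in[c]$, and $b(x)\in\R^d$, $x\in\cX$, with
\[
\Ex\langle a_i,b(x)\rangle^2=F_i(x),\qquad \Ex\langle a_i,b(x)\rangle^4\le\gamma^2F_i(x)^2 .
\]
Then for $0<\epsilon\le1/2$ there is an $\epsilon$-reduction of size $O(\gamma^2d/\epsilon^2)$.
\end{prop}

To apply it, take independent uniform sign vectors $\phi\in\{\pm1\}^m$ and $\psi\in\{\pm1\}^n$. Put each template vertex, independently and uniformly, in one of $r+1$ buckets, and do the same for the background with its own buckets. Let $\phi_j$ and $\psi_j$ be the restrictions of $\phi$ and $\psi$ to bucket $j$, extended by zero. Set
\[
a_i=(A_i^T\phi_j,\ B_i\psi_j)_{j\in[r+1]}\in\R^{(r+1)(m+n)} .
\]
Given $(X,S,S')$, let $\bar\phi$ be the sum of the $\phi_j$ over buckets contained in $S$, and define $\bar\psi$ likewise from $S'$. Then
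\[
\xi_i:=\bar\phi^T(A_iX-XB_i)\bar\psi=\langle A_i^T\bar\phi,X\bar\psi\rangle-\langle B_i\bar\psi,X^T\bar\phi\rangle
\]
is a linear function of $a_i$ whose coefficients do not depend on $i$.

Every vertex of $S$ lies in a retained bucket with the same probability
\[
p=\left(1-\tfrac1{r+1}\right)^{m-|S|}\ge\tfrac13 ,
\]
and every vertex of $S'$ does so with a common probability $p'\ge1/3$. Hence $\Ex\xi_i^2=pp'F_i$. A bilinear form in independent signs satisfies $\Ex(\phi^TE\psi)^4\le9\|E\|_F^4$, so conditioning on the buckets gives $\Ex\xi_i^4\le9F_i^2$. After division by $\sqrt{pp'}$, Proposition \ref{prop:sketch} applies with $\gamma=27$. This gives the upper bound below. The lower bounds are proved in Section \ref{sec:equal}.

\begin{theorem}
\label{thm:large}
Let $m\le n$, $0\le r\le n$ and $0<\epsilon\le1/2$. The functions in Eq.\ (\ref{eq:F}) have an $\epsilon$-reduction of size $O(n(r+1)/\epsilon^2)$.

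For $m=n\ge4$, some instances require size $\Omega(n(r+1))$. If also $n^{-1/2}\le\epsilon\le1/25$, some require size $\Omega(n/\epsilon^2)$. Both lower bounds hold even if the channels are simple graphs and $X$ is restricted to matrices of bijections $S\to S'$.
\end{theorem}

\section{Worst-Case Examples}

\subsection{One channel for every pair}
\label{sec:quad}

Fix $Z\subseteq[n]$ with $|Z|=n-m+2$. For each pair $f\subseteq Z$, create a channel in which the template is complete and the background is complete except for $f$. A placement with image $([n]\setminus Z)\cup f$ costs $1$ in this channel and $0$ in all others. No channel can be dropped, so for every $w$,
\begin{equation}
\label{eq:quad}
\kappa(m,n,w,\epsilon)\ge\binom{n-m+2}{2}.
\end{equation}
This is $\Omega(n^2)$ when $m\le n/2$.

\subsection{The price of accuracy and padding}
\label{sec:park}

We start from a hard instance for pair costs, constructed in Appendix \ref{app:gadget}.

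\begin{lemma}
\label{lem:gadget}
Let $p_0,q_0\ge1$ be powers of two, and suppose that $\epsilon^2\max\{1,wp_0q_0\}\le1/416$. There are at most $2p_0$ template profiles and at most $2q_0$ background profiles such that every $\epsilon$-reduction of their pair costs has size at least $p_0q_0/2$.
\end{lemma}

A placement maps the whole template, so we need placements that isolate a single pair. Assume that $m\le n/2$ and $\epsilon\le1/25$. Let $\mu$ and $\nu$ be the largest powers of two not exceeding $m/2$ and $n/4$, so that $\mu\le\nu$. Suppose that a power of two $\alpha\ge2$ satisfies
\begin{equation}
\label{eq:alpha}
\alpha\le\mu,\qquad \alpha^2m\le n/2,\qquad \epsilon^2w\,(\alpha^2\nu/\mu)^2\le1/104 ,
\end{equation}
and take the largest one. Put $\ell=\mu/\alpha$ and $\beta=\nu/\ell$.

In the template choose disjoint groups $U_g=\{u_{g,a}\}_{a\in[\alpha]}$ and $U'_h=\{u'_{h,b}\}_{b\in[\alpha]}$, for $g,h\in[\ell]$. In the background choose disjoint groups $V_g$ and $V'_h$ of size $\beta$. For each $(g,h)$, take a copy of Lemma \ref{lem:gadget} on its own channels, with $p_0=\alpha^2/2$ and $q_0=\beta^2/2$. Assign its template profiles to pairs in $U_g\times U'_h$ and its background profiles to pairs in $V_g\times V'_h$. All other template pairs have the empty profile.

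At least $n/2$ background vertices remain. For each $(a,b)\in[\alpha]^2$, use $m$ of them to form an exact copy of the template, and write $x_{a,b}$ for the copy of vertex $x$. Give the pair $\{v,x_{a,b}\}$ the profile of
\[
\{u_{g,a},x\}\quad\text{if }v\in V_g,\qquad\qquad \{u'_{h,b},x\}\quad\text{if }v\in V'_h .
\]
Profiles not defined by these rules are empty.

Now send $u_{g,a}$ to any $v\in V_g$, send $u'_{h,b}$ to any $v'\in V'_h$, and send every other $x$ to $x_{a,b}$. Every template pair except $\{u_{g,a},u'_{h,b}\}$ lands on a pair with the same profile. So every pair cost of every copy of the lemma is the cost of a placement. An $\epsilon$-reduction therefore has size at least
\[
\frac{\ell^2p_0q_0}{2}=\frac{\alpha^2\nu^2}{8}=\Omega\left(\min\left\{m^2n^2,\ \frac{n^3}{m},\ \frac{mn}{\epsilon\sqrt w}\right\}\right),
\]
where the last step uses the maximality of $\alpha$. If $\alpha=2$ already violates Eq.\ (\ref{eq:alpha}), then this minimum is $O(n^2)$. In both cases, Eq.\ (\ref{eq:quad}) completes the proof of Theorem \ref{thm:small}.ii.

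\subsection{Graphs of equal order}
\label{sec:equal}

Let $m=n$. In both examples $A_i=B_i$ is the adjacency matrix of a simple graph.

Choose a set $Z$ of $\min\{r+1,\lfloor n/2\rfloor\}$ vertices, and $\lfloor n/4\rfloor$ disjoint ordered pairs $(z,z')$ outside it. For each $v\in Z$ and each such pair, create a channel whose only edge is $\{v,z\}$. Consider the matching that omits $Z\setminus\{v\}$ from both graphs, exchanges $z$ and $z'$, and fixes everything else. It has positive cost in this channel alone. Hence all $\Omega(n(r+1))$ channels must be kept.

The second example encodes the familiar lower bound for cut sparsifiers (compare \cite{andoni}). Put $d=\lfloor1/(8\epsilon^2)\rfloor$ and form $\lfloor n/(4d)\rfloor$ disjoint blocks, each with vertices $x_a^\pm,y_b^\pm$ for $a,b\in[d]$. Channel $(a,b)$ of a block has the edges $\{x_a^+,y_b^+\}$ and $\{x_a^-,y_b^-\}$. For $s,s'\in\{\pm1\}^d$, exchange $x_a^+$ with $x_a^-$ when $s_a=-1$, and $y_b^+$ with $y_b^-$ when $s'_b=-1$. Fix the other blocks. The cost in channel $(a,b)$ is then $4(1-s_as'_b)$. Comparing $s'$ with $-s'$ shows that an $\epsilon$-reduction satisfies
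\[
\Big|\sum_{a,b}(\lambda_{ab}-1)s_as'_b\Big|\le\epsilon d^2 .
\]
Let $z_a\le d$ be the number of zero weights in row $a$. Maximize over $s$, average over $s'$, and apply Khintchine's inequality to obtain
\[
\epsilon d^2\ge\sum_a\sqrt{z_a/2}\ge\sum_az_a/\sqrt{2d}.
\]
So at most $d^2/2$ weights vanish in each block, and the size is $\Omega(nd)=\Omega(n/\epsilon^2)$.

\section{Discussion}

The number of channels that a matched filter needs is bounded in terms of the two graph orders alone. For small templates, the background sets a floor of order $n^2$, and accuracy and padding enter, up to logarithms, only through $\epsilon\sqrt w$. For graphs of equal order under squared loss, the number grows from order $n$ to order $n^2$ as more vertices may be left out. These are existence results, and the weights depend on both graphs. We have not analyzed the time needed to compute them.

Some gaps remain. The factor $\log^3(m/(\epsilon w))$ in Theorem \ref{thm:small} is probably wasteful. Our lower bound stops at $n^3/m$, where the background runs out of room for copies of the template, and we do not know the answer beyond that point. Theorem \ref{thm:small} also assumes that all layers of a graph have the same vertex set.

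Finally, the first example of Section \ref{sec:equal} omits template vertices. If every template vertex must be placed, with $w=1$ and $\epsilon$ fixed, our bounds are $\Omega((n-m+1)^2)$ and $O(n(n-m+1))$. They agree when $n-m$ is proportional to $n$. We suspect that the order in general is $n+(n-m)^2$, but we have not proved this.

\appendix
\section{Appendix}

The proof of Proposition \ref{prop:pairs} uses two published results.

\smallskip
\noindent\emph{Partial coloring} \cite{lm}. Let $z_j\in\R^k$ and $\tau_j\ge0$ satisfy $\sum_j\exp(-\tau_j^2/16)\le k/16$. Then some $x\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|\langle x,z_j\rangle|\le\tau_j\|z_j\|$ for all $j$. (In \cite{lm} these coordinates are arbitrarily close to $\pm1$, and compactness gives equality.)

\smallskip
\noindent\emph{Sparse covers} \cite{ap}. For any $\varrho>0$, a metric space with at most $M$ points has a family of subsets, called clusters, with three properties. Every ball of radius $\varrho$ lies in a cluster, every cluster has diameter $O(\varrho\log 2M)$, and every point lies in $O(\log 2M)$ clusters.

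\subsection{Two lemmas}

\begin{lemma}
\label{lem:select}
Let $u_1,\dots,u_c\in\R^T$ satisfy $\sum_i\|u_i\|\le U$, let $\mathcal C$ be a set of at most $d$ vectors in $\R^c$, and let $\eta>0$. There is a vector $\lambda\ge0$ with
\[
O\Big(d+1+\frac U\eta\sqrt{\log(2+T/(d+1))}\Big)
\]
nonzero entries such that $\lambda-\one$ is orthogonal to $\mathcal C$ and $\|\sum_i(\lambda_i-1)u_i\|_\infty\le\eta$.
\end{lemma}

\begin{proof}
Put $\tau=4\sqrt{\log(2+T/(d+1))}$ and $k_*=128\max\{d+1,\tau U/\eta\}$. Start from $\lambda=\one$. We shrink the support while preserving $\sum_i\lambda_i\|u_i\|$ and the inner products with $\mathcal C$.

Suppose that the support has size $k>k_*$. Choose a subset $I$ of it, of size $k'=\lceil k/2\rceil$, on which $\lambda_i\|u_i\|\le2U/k$. Let $\Phi$ be the matrix with columns $\lambda_iu_i$, $i\in I$. Since $\|\Phi\|_F^2\le4k'U^2/k^2$, at most $k'/64$ singular values of $\Phi$ exceed $16U/k$. Let $\Pi$ be the projection onto the orthogonal complement of their right singular vectors. Every row of $\Phi\Pi$ has norm at most $16U/k$.

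Apply partial coloring in $\R^I$. Give threshold $0$ to those singular vectors, to $(\lambda_i\|u_i\|)_{i\in I}$, and to $(\lambda_iz_i)_{i\in I}$ for each $z\in\mathcal C$. These number at most $k'/64+d+1\le k'/32$. Give threshold $\tau$ to the $T$ rows of $\Phi\Pi$, which is allowed because $T\exp(-\tau^2/16)\le k'/32$. The resulting $x$ satisfies $\Pi x=x$, so $\|\Phi x\|_\infty\le16\tau U/k$.

Changing the sign of $x$ if necessary, at least $k/8$ of its coordinates equal $-1$. Replace $\lambda_i$ by $\lambda_i(1+x_i)$ for $i\in I$. The support now has size at most $7k/8$. Repeat until its size is at most $k_*$. The errors are dominated by a geometric series and sum to at most $128\tau U/k_*\le\eta$.
\end{proof}

\begin{lemma}
\label{lem:factor}
Let $(S_x)_{x\in\cX}$ and $(S_y)_{y\in\cY}$ be subsets of $[c]$, all within Hamming distance $D$ of one set $Z$. Let $\cT\subseteq\cX\times\cY$ be a set of pairs with $|S_x\setminus S_y|\le t$. There are vectors $\theta_x,\theta'_y\in\R^c$ and $u_1,\dots,u_c\in\R^{\cT}$ such that
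\[
\one_{S_x\setminus S_y}(i)=\theta_x(i)+\theta'_y(i)+u_i(x,y)\qquad\text{for all }(x,y)\in\cT,\ i\in[c],
\]
and $\sum_i\|u_i\|\le2\sqrt{|\cX||\cY|\,tD}$.
\end{lemma}

\begin{proof}
First consider the channels $i\notin Z$, and put $\theta'_y(i)=0$ for them. Let $\cT_x=\{y:(x,y)\in\cT\}$. Let $\theta_x(i)$ be the mean of $\one_{S_x\setminus S_y}(i)$ over $y\in\cT_x$, or $0$ if $\cT_x$ is empty. This determines $u_i$, and
\[
\sum_{y\in\cT_x}u_i(x,y)^2=|\cT_x|\,\theta_x(i)\big(1-\theta_x(i)\big).
\]
If $i\notin S_x$, then $\theta_x(i)=0$. If $i\in S_x$, then $|\cT_x|(1-\theta_x(i))$ counts the $y\in\cT_x$ with $i\in S_y$. It is therefore at most $n_i:=\#\{y\in\cY:i\in S_y\}$. In both cases we obtain
\[
\|u_i\|^2\le n_i\sum_{x}\theta_x(i).
\]
Now $\sum_{i\notin Z}n_i=\sum_y|S_y\setminus Z|\le|\cY|D$, and $\sum_{i\notin Z}\theta_x(i)\le t$ for each $x$. By Cauchy--Schwarz, $\sum_{i\notin Z}\|u_i\|\le\sqrt{|\cX||\cY|tD}$.

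On the channels in $Z$ we have
\[
(S_x\setminus S_y)\cap Z=(Z\setminus S_y)\setminus(Z\setminus S_x),\qquad |Z\setminus S_x|\le D.
\]
The same argument, with the roles of $\cX$ and $\cY$ exchanged, defines $\theta'_y(i)$ and gives the same bound. Here we put $\theta_x(i)=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pairs}}
\label{app:pairs}

We cover the pairs by blocks to which Lemma \ref{lem:factor} applies, and then make one call to Lemma \ref{lem:select}. Along the way we collect a set $\mathcal C$ of exact constraints. Put $K=16M/(\eta w)$, so that $\log K=O(L)$.

\smallskip
\noindent\emph{Step 1: rounding at each scale.}
Order $\cE$ arbitrarily. The \emph{parent} of a point of $\cE$ other than the first is a nearest earlier point in the distance $\Delta$. The parent of a point of $\cF$ is a nearest point of $\cE$. Let $\rho(x)$ be the distance from $x$ to its parent, with $\rho=\infty$ for the first point. Put in $\mathcal C$ the indicators of all the sets $S_x$ and $S_x\triangle S_{\mathrm{parent}(x)}$.

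A \emph{scale} is a number $R\in\{1,2,4,\dots\}$. Let $x^R$ be the first point with $\rho>R/K$ in the sequence consisting of $x$, its parent, its grandparent, and so on. It is reached in at most $M$ steps, each of length at most $R/K$. By the triangle inequality, every $\lambda\ge0$ that respects $\mathcal C$ satisfies
\begin{equation}
\label{eq:round}
\lambda(S_x\triangle S_{x^R})\le MR/K=\eta wR/16 .
\end{equation}
This includes $\lambda=\one$.

Eq.\ (\ref{eq:pairs}) is trivial if $\Delta(e,f)=0$. Otherwise choose the scale $R$ with $R/2<\Delta(e,f)\le R$, and call $(x,y)=(e^R,f^R)$ a \emph{test} of scale $R$. Over all scales there are at most $MN$ tests. By Eq.\ (\ref{eq:round}), $0<\Delta(x,y)\le2R$. The point $x$ lies in
\[
\cE_R=\{e\in\cE:\rho(e)>R/K\}.
\]
Either $y\in\cE_R$ as well, or $y=f$ and $R/K<\rho(f)\le R$. For a given $f$, the second alternative occurs at only $O(L)$ scales.

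\smallskip
\noindent\emph{Step 2: clusters.}
Distinct points of $\cE_R$ are at positive distance, so $\cE_R$ is a metric space. Take a sparse cover of it with $\varrho=4R$. Let $y$ be the second entry of a test of scale $R$. The points of $\cE_R$ within distance $2R$ of $y$ lie in a ball of radius $4R$ about any one of them. Assign $y$ to one cluster $\cX$ that contains them all, and let $\cY(\cX)$ be the set of points assigned to $\cX$. Every test $(x,y)$ of this scale then lies in $\cX\times\cY(\cX)$ for exactly one $\cX$. If $y\in\cE_R$, then $y\in\cX$ and $|\cX|\ge2$.

If $\cX=\{x\}$ is a singleton, then $\cY(\cX)\subseteq\cF$. In this case add $\one_{S_x\setminus S_y}$ to $\mathcal C$ for each $y\in\cY(\cX)$, so that these tests are preserved exactly. Over all scales this adds $O(NL)$ constraints.

From now on, consider only clusters with $|\cX|\ge2$. Every point $x$ of such a cluster, except the earliest, has an earlier point in the cluster. It therefore satisfies $R/K<\rho(x)\le CRL$. A given point meets this condition at $O(L)$ scales, and at each scale it lies in $O(L)$ clusters. Summing over all scales and clusters gives
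\begin{equation}
\label{eq:count}
\sum_{\cX}|\cX|=O(ML^2),\qquad \sum_{\cX}|\cY(\cX)|\le\sum_{\cX}|\cX|+O(NL)=O(NL^2).
\end{equation}

\smallskip
\noindent\emph{Step 3: blocks.}
Divide the tests of a cluster into blocks according to the least $j\ge0$ for which
\[
|S_x\setminus S_y|\le t_j:=2^jwR .
\]
Since $|S_x\setminus S_y|\le2R$, there are $O(L)$ blocks. All profiles in $\cX\cup\cY(\cX)$ are within distance $D=O(RL)$ of the profile of any point of $\cX$. Apply Lemma \ref{lem:factor} to each block, and add the vectors $\theta_x$ and $\theta'_y$ to $\mathcal C$. By Eq.\ (\ref{eq:count}), the final size of $\mathcal C$ is $O(NL^3)$.

Divide the vector $u_i$ of each block by its $t_j$, and concatenate the results over all blocks, clusters and scales. This gives $\tilde u_i\in\R^T$ with $T\le MN$. By the triangle inequality, Cauchy--Schwarz and Eq.\ (\ref{eq:count}),
\[
\sum_i\|\tilde u_i\|\le C\sqrt{L/w}\,\sum_{\cX}\sqrt{|\cX||\cY(\cX)|}\,\sum_{j\ge0}2^{-j/2}=O\big(L^{5/2}\sqrt{MN/w}\big).
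\]
Apply Lemma \ref{lem:select} with tolerance $\eta/5$ and $d=\max\{N,|\mathcal C|\}$. The logarithm in that lemma is at most $\log(2+M)=O(L)$, so the support has the size claimed. For a test in block $j$, the terms $\theta_x$ and $\theta'_y$ contribute no error. Hence
\[
\big|\lambda(S_x\setminus S_y)-|S_x\setminus S_y|\big|\le\eta t_j/5 .
\]

\smallskip
\noindent\emph{Step 4: undoing the rounding.}
Let $(x,y)=(e^R,f^R)$. By Eq.\ (\ref{eq:round}), replacing $S_x\setminus S_y$ by $S_e\setminus S_f$ changes both its $\lambda$-weight and its cardinality by at most $\eta wR/8$. In particular, the minimality of $j$ gives
\[
t_j\le wR+2|S_x\setminus S_y|\le\tfrac54wR+2|S_e\setminus S_f| .
\]
The left side of Eq.\ (\ref{eq:pairs}) is therefore at most
\[
\tfrac14\eta wR+\tfrac15\eta t_j\le\tfrac12\eta wR+\tfrac25\eta|S_e\setminus S_f| .
\]
For a test in a singleton cluster, it is at most $\eta wR/4$. Since $R<2\Delta(e,f)$, the proposition follows. \qed

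\subsection{Proof of Lemma \ref{lem:gadget}}
\label{app:gadget}

For $\sigma=2^{j-1}$, consider the $0/1$ matrix with entries $\langle x,y\rangle\bmod2$, indexed by the nonzero $x,y\in\mathbb F_2^j$. It is symmetric, has order $2\sigma-1$ and row sums $\sigma$, and its square is $(\sigma/2)(I+\one\one^T)$. Its singular values are therefore at least $\sqrt{\sigma/2}$.

Let $s$ be the least power of two with $s\ge\max\{1,wp_0q_0\}$. Since $s\le p_0q_0$, we can write $s=s_1s_2$ with powers of two $s_1\le p_0$ and $s_2\le q_0$. Let $P$ be the direct sum of $p_0/s_1$ copies of the matrix above with $\sigma=s_1$. Its order $p$ satisfies $p_0\le p<2p_0$. Define $Q$, of order $q$, in the same way from $s_2$ and $q_0$.

The channels are the pairs $(g,h)\in[p]\times[q]$. The template profiles are the full set and the sets $S_e=\{(g,h):P_{eg}=1\}$, $e\in[p]$. The background profiles are the empty set and the sets $S_f=\{(g,h):Q_{fh}=0\}$, $f\in[q]$.

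Given an $\epsilon$-reduction, put $Y_{gh}=\lambda_{gh}-1$. The errors in the pair costs $(e,f)$ form the matrix
\[
W=PYQ+w(\one\one^T-P)Y(\one\one^T-Q).
\]
Each original pair cost is at most $s+wpq\le5s$, so $\|W\|_F^2\le25\epsilon^2s^2pq$. Let $\Pi$ and $\Pi'$ be the projections onto $\one^\perp$ in $\R^p$ and $\R^q$. They commute with $P$ and $Q$ respectively, so $\Pi W\Pi'=(1+w)P\,\Pi Y\Pi'\,Q$. It follows that
\[
\|\Pi Y\Pi'\|_F^2\le(4/s)\|W\|_F^2\le100\epsilon^2spq .
\]

Against the empty background profile, $S_e$ has cost $s_1q$ and error $(PY\one)_e$. Thus $\|Y\one\|^2\le2\epsilon^2s_1pq^2$, and
\[
\|Y(I-\Pi')\|_F^2=\|Y\one\|^2/q\le2\epsilon^2s_1pq .
\]
The full template profile gives $\|(I-\Pi)Y\|_F^2\le2\epsilon^2s_2pq$ in the same way. Adding the three bounds and using $s\le2\max\{1,wp_0q_0\}$ gives
\[
\|Y\|_F^2\le104\epsilon^2spq\le pq/2 .
\]
Each zero weight contributes $1$ to $\|Y\|_F^2$. So at least $pq/2\ge p_0q_0/2$ weights are nonzero. \qed

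\subsection{Proof of Proposition \ref{prop:sketch}}
\label{app:sketch}

Throughout, $g$ is a standard Gaussian vector in $\R^k$, and inequalities between functions hold pointwise on $\cX$. The first lemma combines a barrier in the spirit of \cite{bss} with a Gaussian divergence calculation of the kind used in \cite{meyer}.

\begin{lemma}
\label{lem:stein}
For fixed $a_1,\dots,a_k\in\R^d$, there is a continuous map $z:\R^k\to[0,\infty)^k$ such that $\sum_i(g_i+z_i(g))a_ia_i^T\succeq0$ and $\Ex\|z(g)\|^2\le4d$.
\end{lemma}

\begin{proof}
Restricting to their span, assume that the $a_i$ span $\R^d$. Put $\Sigma(y)=\sum_iy_ia_ia_i^T$. Let $y=y(g)$ be the unique minimizer of
\[
\tfrac12\|y-g\|^2-2\log\det\Sigma(y)
\]
over $\{y:\Sigma(y)\succ0\}$, and set $z=y-g$. Stationarity gives $z_i=2a_i^T\Sigma(y)^{-1}a_i\ge0$, and hence $\langle z,y\rangle=2d$.

The matrix $H_{ij}=(a_i^T\Sigma(y)^{-1}a_j)^2$ is positive semidefinite. By the implicit function theorem, $z$ is smooth with Jacobian $(I+2H)^{-1}-I$. So $z$ is Lipschitz, and
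\[
-\operatorname{div}z\le2\tr H=\|z\|^2/2 .
\]
Gaussian integration by parts now gives
\[
\Ex\|z\|^2=2d-\Ex\langle z,g\rangle=2d-\Ex\operatorname{div}z\le2d+\tfrac12\Ex\|z\|^2 .\qedhere
\]
\end{proof}

Let $F_1,\dots,F_k$ satisfy the hypothesis of the proposition, and let $S\subseteq[k]$. For each outcome $\omega$ of the finite probability space, apply Lemma \ref{lem:stein} to $(a_i(\omega))_{i\in S}$, at both $g$ and $-g$. Let $z_i^\omega$ be the larger of the two resulting values. Then, for every $b\in\R^d$,
\[
\Big|\sum_{i\in S}g_i\langle a_i(\omega),b\rangle^2\Big|\le\sum_{i\in S}z_i^\omega\langle a_i(\omega),b\rangle^2 .
\]
Substitute $b=b(x)$, average over $\omega$, and apply Cauchy--Schwarz to each term on the right. With $z_i^S=\gamma(\Ex_\omega(z_i^\omega)^2)^{1/2}$ we obtain
\begin{equation}
\label{eq:dom}
\Big|\sum_{i\in S}g_iF_i\Big|\le\sum_{i\in S}z_i^SF_i,\qquad \Ex_g\|z^S\|^2\le D:=8\gamma^2d .
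\end{equation}

\begin{lemma}
\label{lem:color}
There are absolute constants $\delta,k_0>0$ with the following property. If $k\ge k_0$ and Eq.\ (\ref{eq:dom}) holds for every $S\subseteq[k]$, then some $x\in[-1,1]^k$ has at least $\delta k$ coordinates equal to $\pm1$ and satisfies
\[
\Big|\sum_ix_iF_i\Big|\le C\sqrt{D/k}\,\sum_iF_i .
\]
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1)$ so small that $h=\delta\log(6/\delta)$ satisfies $6\sqrt h\le1/5$. Put $t=\sqrt{2D/(\delta k)}$. For $y\in[0,\infty)^k$, define the closed convex set
\[
\cK(y)=\Big\{x\in\R^k:\Big|\sum_ix_iF_i\Big|\le\sum_iy_iF_i\Big\}.
\]
We identify $\R^S$ with the vectors supported on $S$, and write $g_S$ for the projection of $g$ onto it.

\smallskip
\noindent\emph{Making the bound deterministic.}
Fix $S$. With probability at least $1/2$ we have $\|z^S\|^2\le2D$. On this event the integers $n_i=\lfloor(z_i^S/t)^2\rfloor$ sum to at most $\delta k$, and $z_i^S\le t(1+n_i)$. There are at most $\binom{2k}{\lfloor\delta k\rfloor}\le\exp(hk)$ such integer vectors. So there is a deterministic $y^S\ge0$, supported on $S$, with
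\[
\|y^S\|_1\le2tk,\qquad \mathbb P\big(g_S\in\cK(y^S)\big)\ge\tfrac12\exp(-hk).
\]
Distance to a set is $1$-Lipschitz. For large $k$, Gaussian concentration therefore gives
\[
\Ex\dist\big(g_S,\cK(y^S)\cap\R^S\big)\le\sqrt{2hk+2\log2}\le2\sqrt{hk}.
\]

\smallskip
\noindent\emph{Making the bound uniform.}
Fix $I\subseteq[k]$ with $|I|\le\delta k$. For a probability vector $p$ on $[k]$, the set $S=\{i\notin I:p_i\le1/(\delta k)\}$ omits at most $2\delta k$ indices, and $\langle p,y^S\rangle\le2t/\delta$. By the minimax theorem, there is a distribution on sets $S\subseteq I^c$ omitting at most $2\delta k$ indices under which the mean of $y^S$ is at most $2t/\delta$ in every coordinate.

Put $\cK=\cK((2t/\delta)\one)$. Average, under this distribution, the points of $\cK(y^S)\cap\R^S$ nearest to $g_S$. The average lies in $\cK\cap\R^{I^c}$, and so
\[
\Ex\dist(g,\cK\cap\R^{I^c})\le\sqrt{2\delta k}+2\sqrt{hk}\le4\sqrt{hk}.
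\]

\smallskip
\noindent\emph{Finding the coloring.}
We finish with the projection argument of \cite{rothvoss}. There are at most $\exp(hk)$ sets $I$. By concentration and a union bound, with probability at least $1-\exp(-hk)$ all of them satisfy
\[
\dist(g,\cK\cap\R^{I^c})\le6\sqrt{hk}\le\sqrt k/5 .
\]
Also $\Ex(|g_1|-1)_+^2>0.15$, so $\dist(g,[-1,1]^k)>\sqrt k/5$ with probability tending to one. For large $k$, fix a $g$ with both properties.

Let $x$ be the point of $\cK\cap[-1,1]^k$ nearest to $g$, and let $I=\{i:|x_i|=1\}$. Removing inactive constraints from a convex problem does not change its minimizer. Hence $x$ is also nearest to $g$ in $\cK\cap\{|x_i|\le1,\ i\in I\}$, a set that contains $\cK\cap\R^{I^c}$. If $|I|\le\delta k$, this gives $\|g-x\|\le\sqrt k/5$, a contradiction. So $|I|>\delta k$, and $x\in\cK$ is the required vector.
\end{proof}

To prove the proposition, start from $\lambda=\one$. The functions $\lambda_iF_i$ satisfy its hypothesis with $\sqrt{\lambda_i}\,a_i$ in place of $a_i$, and with the same $d$ and $\gamma$. While the support has size $k>C'D/\epsilon^2$, apply Lemma \ref{lem:color} to these functions on the support. Choose the sign of $x$ so that at least $\delta k/2$ coordinates equal $-1$, and replace $\lambda_i$ by $\lambda_i(1+x_i)$.

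Each step shrinks the support by a factor $1-\delta/2$ or better, and changes the objective by a factor within $1\pm C\sqrt{D/k}$. These relative errors are dominated by a geometric series. For a large enough absolute constant $C'$, we have $k\ge k_0$ throughout and the errors sum to at most $\epsilon/2$. The final vector is thus an $\epsilon$-reduction of size at most $C'D/\epsilon^2=O(\gamma^2d/\epsilon^2)$. \qed

\end{document}
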